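# Partial Error Correction in S-NEAR-DGD: A Sharp Phase Transition for Quantized Consensus

Claude

*Autonomous unpublished manuscript*

**Abstract.** A node that transmits a randomly rounded vector must decide what to do with the rounding residual. The S-NEAR-DGD method adds all of it back, while its two reference variants add either none of it or the fraction $w$ given by the node's self-weight. We ask what happens for an arbitrary fraction $\theta$. Additive noise models predict a drift proportional to $(1-\theta)^2$, so that partial correction should be better than none. We prove that it can be exponentially worse. On almost every $d$-regular network with $n$ nodes and fixed $d\ge3$, the worst-case mean-square drift of the average, for data in one unit quantization cell, is $0$ for $\theta=1$ and $1/4$ for $0\le\theta\le w$. It is $e^{\Theta(n)}$ for every other $|\theta|<1$, and infinite in the remaining cases. The three standard variants are therefore exactly the boundary points of the set of safe gains. The same transition occurs in the optimization error of S-NEAR-DGD.

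## I. Introduction

In consensus optimization, $n$ nodes of a network cooperate to solve
$$\min_{x\in\mathbb R^p}\ \bar f(x)=\frac1n\sum_{i=1}^nf_i(x),$$
where only node $i$ knows $f_i$. Nested methods such as NEAR-DGD [2] alternate one local gradient step with an adjustable number of averaging rounds. On digital links every message is quantized, so each extra round also injects error.

Iakovidou and Wei [1] address this problem in S-NEAR-DGD by adding the rounding residual back after each round. They call this rule Q.1 and compare it with two others, Q.2 and Q.3. All three belong to the family
$$x_i\leftarrow\sum_{l=1}^nw_{il}q_l+\theta\,(x_i-q_i),\tag{1}$$
where $q_i$ is a randomly rounded copy of $x_i$. They correspond to the gains $\theta=1$, $\theta=0$ and $\theta=w_{ii}$, respectively.

This work determines what lies between and beyond these three rules. One might expect the error to improve steadily as $\theta$ increases from $0$ to $1$. We show instead that on sparse random networks, every gain strictly between Q.3 and Q.1 makes the rounding noise sustain itself for exponentially many rounds.

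### A. Literature review

*1) Quantized consensus and error feedback:* Aysal, Coates and Rabbat [3] proved that for $\theta=0$ the nodes almost surely agree on a quantization level, and they bounded its mean-square error. Frasca et al. [4] studied the average-preserving rule $\theta=1$. Carli et al. [5] analyzed all three rules for pairwise gossip, and observed that $\theta=1$ destroys a convexity property. Failures of uncorrected quantization in optimization are discussed in [6], [7].

Damped feedback of residuals is used in gradient compression [8]. Zheng et al. [9] introduce general feedback gains for graph filters and decentralized optimization, and optimize them under an i.i.d. noise model. Under that model, the mean-square drift of the average after $t$ rounds of (1) is $(1-\theta)^2t\sigma_c^2/n$, where $\sigma_c^2$ is the noise variance. Bounded-variance analyses, such as the appendix of [1] for $\theta=0$, give this expression as an upper bound. Neither approach can tell whether the noise of an actual quantizer dies out. To our knowledge, no transition in the gain has been identified before.

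*2) Particle systems on random graphs:* Our lower bound is a survival theorem for a signed particle system. We borrow the use of unoccupied tree branches from the analysis of the contact process [10], [11]. Those arguments rely on monotonicity, which (1) lacks for the gains of interest. We use the linear evolution of the mean instead, a feature also exploited for two-type annihilating branching random walks in [12].

### B. Contributions

We determine the drift of (1) for every real gain on a class of networks that contains almost all regular graphs of any fixed degree $d\ge3$. Table I summarizes the outcome. Its first two rows are elementary, and the third is our main result. For those gains we show that the drift is of order $t/n$ for exponentially many rounds. We then transfer the result to the optimization error of S-NEAR-DGD.

| Gain | Variants of [1] | Worst-case mean-square drift |
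|---|---|---|
| $\theta=1$ | Q.1 | $0$ |
| $0\le\theta\le w$ | Q.2 and Q.3 (endpoints) | $1/4$ |
| $-1<\theta<0$ or $w<\theta<1$ | none | $e^{\Theta(n)}$ |
| $\theta\le-1$ or $\theta>1$ | none | $\infty$ |

*Table I: Drift of the average for unit grid spacing, data in $[0,1]$ and self-weight $w$ (Corollary III.12).*

Section II defines the method, Section III contains the proofs, and Section IV discusses their scope. The Appendix verifies our assumptions for random regular graphs.

### C. Notation

Boldface letters denote network-wide vectors and matrices. The average of the entries of $\mathbf x$ is $\bar x$, and $\mathbf M=1_n1_n^T/n$. We write $\|\cdot\|$ for the Euclidean norm. For a node set $C$, its indicator vector is $1_C$, and $\|\mathbf x\|_{1,C}=\sum_{i\in C}|x_i|$. Matrix norms are the induced ones.

## II. The S-NEAR-DGD method with partial correction

We make two assumptions on the network. Both hold for a uniformly random $d$-regular graph with probability tending to one.

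**Assumption II.1 (Consensus matrix).** The graph is simple and $d$-regular with $d\ge3$. The matrix $\mathbf W$ has diagonal entries $w\in(0,1)$, entries $b=(1-w)/d$ on edges, and zeros elsewhere. It satisfies $\|\mathbf W-\mathbf M\|\le\beta$ for a constant $\beta\in(0,1)$.

**Assumption II.2 (Sparse small sets).** There is a fixed function $\eta:(0,1)\to(0,1)$ such that, for each $\varepsilon$, every set of $s\le\eta(\varepsilon)n$ nodes spans at most $(1+\varepsilon)s$ edges.

Constants below may depend on $d,w,\beta,\eta(\cdot)$ and $\theta$. They never depend on $n$ or on the particular graph.

### A. The method

We use the probabilistic quantizer of [1, Example 1], defined by
$$\mathbb P\big(\mathcal Q[z]=m/\Delta\big)=\max\{0,1-|\Delta z-m|\},\qquad m\in\mathbb Z.$$
It is applied independently across coordinates, nodes and rounds. At iteration $k$, node $i$ computes
$$y_{i,k}=x_{i,k-1}-\alpha\big(\nabla f_i(x_{i,k-1})+\zeta_{i,k}\big),$$
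where $\zeta_{i,k}$ is the gradient error. Starting from $y_{i,k}$, it then performs $t(k)\ge1$ rounds of (1) to obtain $x_{i,k}$. As in [1], the schedule $t(k)=k$ is called S-NEAR-DGD$^+$.

Let $v(z)=(z-\lfloor z\rfloor)(\lceil z\rceil-z)$ be the variance of rounding $z$ to the integers. The next assumption is needed only in Theorem III.13.

**Assumption II.3 (Objectives and gradient errors).** Each $f_i$ is $\mu$-strongly convex with $L$-Lipschitz gradient, and $\frac1n\sum_i\|\nabla f_i(x)-\nabla\bar f(x)\|^2\le\varsigma^2$ for all $x$. Conditionally on the past,
$$\mathbb E\|\zeta_{i,k}\|^2\le\sigma_g^2,\qquad \mathbb E\,v\big(z-\alpha\Delta[\zeta_{i,k}]_1\big)\ge\nu>0\quad\text{for all }z\in\mathbb R.$$

The last condition, on the first coordinate of the error, says that the error is not confined to the grid. Nondegenerate Gaussian errors satisfy it.

### B. The consensus rounds

Coordinates evolve separately during consensus, so we study one coordinate and rescale to $\Delta=1$. With $\mathbf q^t=\mathcal Q[\mathbf x^t]$ and $\boldsymbol\epsilon^t=\mathbf q^t-\mathbf x^t$, rule (1) becomes
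$$\mathbf x^{t+1}=\mathbf W\mathbf x^t+(\mathbf W-\theta I)\boldsymbol\epsilon^t=\theta\mathbf x^t+(\mathbf W-\theta I)\mathbf q^t.\tag{2}$$
The initial point $\mathbf x^0$ is deterministic. The dynamics commute with adding the same integer to all nodes, and with a global change of sign.

We define the noise level and the activity of a state by
$$V(\mathbf x)=\sum_iv(x_i),\qquad\Phi(\mathbf x)=\sum_i\min\{1,|x_i|\}.$$
Note that $V\le\Phi$ and $V\le n/4$. The gains of main interest form the set
$$\mathcal U=(-1,0)\cup(w,1).$$

The mechanism can be described informally. Suppose that $\theta>w$ and that a node with a small positive value rounds up. It then subtracts more than it keeps, and becomes negative. A positive disturbance can thus create disturbances of both signs, and on a tree these may separate before they cancel.

## III. Convergence Analysis

We first collect the moment identities and upper bounds, and then prove the lower bound for $\theta\in\mathcal U$.

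### A. Preliminaries

**Lemma III.1 (Communication error).** For every $\theta$, the average $\bar x^t$ is a martingale, and
$$\mathbb E(\bar x^t-\bar x^0)^2=\frac{(1-\theta)^2}{n^2}\sum_{s<t}\mathbb EV(\mathbf x^s),\tag{3}$$
$$\|(I-\mathbf M)\mathbf x^{t+1}\|\le\beta\|(I-\mathbf M)\mathbf x^t\|+(1+|\theta|)\|\boldsymbol\epsilon^t\|.\tag{4}$$
If $|\theta|\le1$, then $\|\mathbf x^t-\mathbf W^t\mathbf x^0\|_\infty\le2t$ and
$$\mathbb E\|\mathbf x^t-\mathbf W^t\mathbf x^0\|^2\le4\sum_{s<t}\Big(\beta^{2(t-1-s)}+\frac1n\Big)\mathbb EV(\mathbf x^s).\tag{5}$$
Finally, for any $\theta$, if $\sum_t\mathbb EV(\mathbf x^t)<\infty$, then almost surely there is an integer $m$ such that $\mathbf x^t\to m1_n$ and $\mathbf q^t=m1_n$ for all large $t$.

*Proof.* Iterating (2) gives
$$\mathbf x^t-\mathbf W^t\mathbf x^0=\sum_{s<t}\mathbf W^{t-1-s}(\mathbf W-\theta I)\boldsymbol\epsilon^s.\tag{6}$$
Given the past, the errors $\epsilon_i^s$ are independent, centered and bounded by one, with variances $v(x_i^s)$. For $|\theta|\le1$, each column of $\mathbf W^s(\mathbf W-\theta I)$ has squared norm at most $4(\beta^{2s}+1/n)$. The stated estimates follow from these facts and (2).

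If the noise is summable, then $\boldsymbol\epsilon^t\to0$ and $\bar x^t$ converges almost surely. By (4), $\mathbf x^t$ converges to a constant vector. The integer vectors $\mathbf q^t$ have the same limit. ∎

Let $\mathcal X_B=\{\mathbf x:\|(I-\mathbf M)\mathbf x\|^2\le Bn\}$. We always take $B\ge4/(1-\beta)^2$, so that (4) makes $\mathcal X_B$ invariant when $|\theta|\le1$.

**Lemma III.2 (Convex gains).** Let $0\le\theta\le w$. Then $[0,1]^n$ is invariant, and for all $u\in\mathbb R$ and all $t$,
$$\mathbb E\|\mathbf x^t-u1_n\|^2\le\|\mathbf x^0-u1_n\|^2+n/4.$$

*Proof.* The last expression in (2) is a convex combination of states and messages, which gives invariance. The function $\psi(z)=\mathbb E(\mathcal Q[z]-u)^2=(z-u)^2+v(z)$ interpolates a parabola linearly between integers. It is therefore convex and satisfies $\mathbb E\psi(\mathcal Q[z])=\psi(z)$. By Jensen's inequality, $\mathbb E\sum_i\psi(x_i^t)$ is nonincreasing. ∎

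**Lemma III.3 (Finite total noise).** If $|\theta|<1$ and $\mathbf x^0\in\mathcal X_B$, then $\sum_t\mathbb EV(\mathbf x^t)\le e^{Kn}$ for a constant $K=K(B)$.

*Proof.* After an integer shift, $\|\mathbf x^0\|_1\le\Lambda:=(\sqrt B+1)n$. Put $\lambda=(1-|\theta|)/4$. Define a second law $\tilde{\mathbb P}$ that favors rounding toward zero. If $|x_i|$ has fractional part $a$, node $i$ rounds away from zero with probability $\tilde a=\lambda a/Z$ instead of $a$, where $Z=1-a+\lambda a\in[\lambda,1]$. Then
$$\tilde{\mathbb E}\big[|q_i|+|\theta||\epsilon_i|\big]-|x_i|=\frac{v(x_i)}Z\big(\lambda(1+|\theta|)-(1-|\theta|)\big)\le-2\lambda v(x_i).$$
Since $\|\mathbf x^{t+1}\|_1\le\|\mathbf q^t\|_1+|\theta|\|\boldsymbol\epsilon^t\|_1$, we obtain $\tilde{\mathbb E}\sum_tV(\mathbf x^t)\le\Lambda/(2\lambda)$.

The relative entropy of one modified rounding is at most $(\tilde a-a)^2/v(x_i)\le v(x_i)/\lambda^2$. By the chain rule, $\mathrm{KL}(\tilde{\mathbb P}\|\mathbb P)\le\Lambda/(2\lambda^3)$. The event $E=\{\sum_tV(\mathbf x^t)\le\Lambda/\lambda\}$ has $\tilde{\mathbb P}(E)\ge1/2$. The data processing inequality gives $\tilde{\mathbb P}(E)\log(1/\mathbb P(E))\le\mathrm{KL}+\log2$, and hence $\mathbb P(E)\ge\frac14e^{-\Lambda/\lambda^3}$.

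This bound holds from every state of $\mathcal X_B$. Restarting whenever the accumulated noise exceeds $\Lambda/\lambda$ bounds its total expectation by $4(\Lambda/\lambda+n/4)e^{\Lambda/\lambda^3}$. ∎

For a threshold $\tau\in(0,b/2]$, let $S(\mathbf x)=\{i:|x_i|\ge\tau\}$.

**Lemma III.4 (Propagation and concentration).** We have
$$\mathbb EV(\mathbf x^{t+1})\ge\frac b4\,\mathbb EV(\mathbf x^t),\qquad\mathbb E\Phi(\mathbf x^t)\le\mathbb E|S(\mathbf x^t)|+\mathbb E|S(\mathbf x^{t+1})|.\tag{7}$$
If $Y$ is either $V(\mathbf x^t)$ or $|S(\mathbf x^t)|$, then for $a>0$,
$$\mathbb P(|Y-\mathbb EY|\ge an)\le2\exp(-2a^2n/d^{2t+2}).\tag{8}$$

*Proof.* Let $i$ and $l$ be neighbors, with $x_i^t\notin\mathbb Z$. Condition on $\mathbf x^t$ and on all messages of round $t$ except $q_i^t$. The two possible values of $x_l^{t+1}$ differ by $b<1/2$. Thus one of them is at distance at least $b/2$ from $\mathbb Z$. It has probability at least $\operatorname{dist}(x_i^t,\mathbb Z)$, and it gives both $v(x_l^{t+1})\ge b/4$ and $l\in S(\mathbf x^{t+1})$.

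This probability is at least $v(x_i^t)$, and it is at least $|x_i^t|$ when $i\notin S(\mathbf x^t)$. Averaging over the neighbors $i$ of $l$ and summing over $l$ proves (7).

For (8), write $q_i^s=\lfloor x_i^s+U_i^s\rfloor$ with independent uniform variables $U_i^s$. Changing all the variables of one node affects at most $d^{t+1}$ entries of $\mathbf x^t$. McDiarmid's inequality [13] bounds the probability of a deviation $u$ by $2\exp(-2u^2/(nc^2))$ when each of $n$ independent arguments changes the function by at most $c$. ∎

A *cone of depth $D$ with root $a$* is a disjoint union of layers $C=C_1\cup\dots\cup C_D$, with $a\notin C$ and $|C_1|=1$, that has the following property. With $C_0=\{a\}$, each node of $C_h$, $h\ge1$, has exactly one neighbor in $C_{h-1}$. If $h<D$, its other $d-1$ neighbors lie in $C_{h+1}$. Thus $|C_h|=(d-1)^{h-1}$.

**Lemma III.5 (Disjoint cones).** For each $D$ there is $\eta_D>0$ such that, for large $n$, every set $S$ with $|S|\le\eta_Dn$ admits at least $|S|/2$ pairwise disjoint cones of depth $D$ that avoid $S$ and have roots in $S$.

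*Proof.* Put $\lambda=1/(2D+1)$, $\varepsilon=\lambda/10$ and $\eta_D=\eta(\varepsilon)/(10D)$. Write $e(U)$ for the number of edges spanned by $U$. Choose $U\supseteq S$ maximizing $e(U)-(1+\lambda)|U|$ subject to $|U|\le\eta(\varepsilon)n$.

Comparing $U$ with $S$ and using Assumption II.2 gives $(\lambda-\varepsilon)|U|\le(1+\lambda)|S|$. Hence $|U|\le\eta(\varepsilon)n/2$ and $\varepsilon|U|\le2|S|/9$. By maximality, each node of $U\setminus S$ has at least two neighbors in $U$. Therefore
$$\sum_{a\in S}\deg_U(a)\le2e(U)-2|U\setminus S|\le(2+4/9)|S|,$$
and at least $|S|/2$ edges join $S$ to the complement of $U$.

Give every node outside $U$ a parent edge along a shortest path to $U$. Suppose that some other edge, not contained in $U$, has both ends within distance $D$ of $U$. Adding these ends and their ancestors adds at most $2D$ nodes, and at least one more edge than nodes. For large $n$ this contradicts maximality. The edges leaving $U$ therefore lead into disjoint cones of depth $D$. ∎

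### B. Main Analysis

Until Theorem III.11 we fix $\theta\in\mathcal U$. Lemma III.6 shows that an active root can launch a wave of either sign into a cone. Lemma III.7 converts this into a strict gain in Jensen's inequality. Lemmas III.8–III.10 then show that low activity must grow, which keeps the noise alive.

Consider an infinite cone that is initially zero and whose root sends $m_j$ at time $j$. Suppose that every node of layer $h$ sends the integer $u_h^j$ at time $h+j$. We call $j$ the *lag*. By (2), the value of these nodes at that time is
$$z_h^j=\theta z_h^{j-1}+(w-\theta)u_h^{j-1}+b\,u_{h-1}^j+(d-1)b\,u_{h+1}^{j-2},\tag{9}$$
where $u_0^j=m_j$ and all entries with negative lag are zero.

**Lemma III.6 (Waves of either sign).** There are $J\ge2$ and $\tau\in(0,b/2]$ with the following property. Let $m_0,\dots,m_J$ be integers with $m_0\ne0$, and let $\sigma\in\{-1,1\}$. Put $J'=0$ if $\sigma m_0>0$, and $J'=J$ otherwise. One can choose integers $u_h^j$, for $h\ge1$ and $0\le j\le J'$, such that:

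1. $|u_h^j-z_h^j|\le1-2\tau$ for all $h,j$.
2. For all large $h$, $u_h^j-z_h^j$ equals $0$ for $j<J'$ and $\sigma(1-b)$ for $j=J'$.
3. The choice of $u_h^j$ depends only on $\sigma$ and on the $m_l$ with $l<h+j$.

*Proof.* By symmetry, assume $m_0>0$. The construction uses finitely many strict inequalities involving only $d,w,\theta$. We take $2\tau\le b$ smaller than all their margins.

At lag zero, $z_h^0=bu_{h-1}^0$. Let $u_h^0$ be the nearest positive integer. Since $b<1/3$, this sequence decreases to $1$ and stays there, with $|u_h^0-z_h^0|\le1-b$. This settles $\sigma=1$.

For $\sigma=-1$, we construct the lags successively. If all earlier lags are eventually constant in $h$, then (9) reads $z_h^j=c_j+bu_{h-1}^j$ for large $h$. We can steer this lag to any integer $u$ satisfying
$$|c_j+bu-u|<1-b.\tag{10}$$
Indeed, if $|u_{h-1}^j-u|=N\ge1$, then $|z_h^j-u|\le1-b-2\tau+bN\le N-2\tau$. Property 1 therefore permits $|u_h^j-u|\le N-1$. If $N=0$, it permits $u_h^j=u$.

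We begin steering only beyond layer $J$, and round to the nearest integer before that. This ensures property 3. Once all lags are constant, we modify the array near and beyond a sufficiently deep layer $h_0$.

*Case $w<\theta<1$.* Choose $J\ge2$ with $\theta^Jb<\theta-w$, and steer lags $1,\dots,J$ to zero. The constants are
$$c_1=w-\theta(1-b),\qquad c_2=\theta c_1+(d-1)b,\qquad c_j=\theta^{j-2}c_2\quad(j\ge2).$$
They satisfy (10) because $1-b=w+(d-1)b$. Now use the following messages, listed by lag. The values are computed from (9).

| Layer | Messages | Values |
|---|---|---|
| $h_0-1$ | $1,0,\dots,0$ | $b,\ c_1,\ \theta c_1,\dots,\theta^{J-1}c_1$ |
| $h_0$ | $0,\dots,0,1,-1$ | $b,\ \theta b,\dots,\theta^{J-1}b,\ \theta^Jb+w-\theta$ |
| $h_0+1$ | $0,\dots,0,-1$ | $0,\dots,0,\ b,\ (\theta-1)b$ |
| deeper | $0,\dots,0,-1$ | $0,\dots,0,\ -b$ |

*Case $-1<\theta<0$.* Take $J=2$ and put $\delta=|\theta|(1-b)-(d-1)b$. Then $|\delta|<1-b$ and $\theta\delta<(d-1)b$. Steer lags $1$ and $2$ to $1$. This is possible because $c_1+b-1=\delta$ and $c_2+b-1=\theta\delta$. Now use the following messages.

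| Layer | Messages | Values |
|---|---|---|
| $h_0-1$ | $1,1,0$ | $b,\ 1+\delta,\ \theta\delta+w+b$ |
| $h_0$ | $0,0,-1$ | $b,\ (1+\theta)b,\ \theta(1+\theta)b$ |
| deeper | $0,0,-1$ | $0,\ 0,\ -b$ |

In both cases the values in earlier layers are unchanged, and each listed message is at distance less than one from its value. The last row gives property 2. ∎

We fix these $J$ and $\tau$ from now on. For an integer $T$, define the smoothing matrix $\mathbf R=\frac1T\sum_{s=0}^{T-1}\mathbf W^s$. It is nonnegative and satisfies
$$\|\mathbf R\|_1=1,\qquad\|\mathbf R\mathbf W^s-\mathbf R\|_1\le2s/T.\tag{11}$$
The essential feature of the next lemma is that the gain $\pi$ does not depend on $T$.

**Lemma III.7 (Gain in a cone).** For every $H$ there are $\ell$, $T_0$ and $\pi\in(0,1]$ with the following property. Let $T\ge T_0$, and let $C$ be a cone of depth at least $T+2\ell$ with root $a$. Suppose that $|x_a^0|\ge\tau$, that $|x_i^0|<\tau$ on $C$, and that
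$$\|\mathbf x^0\|_{1,C}\le H,\qquad\max_{0\le j\le J}|(\mathbf W^j\mathbf x^0)_a|\le H,\qquad\|\mathbf g\|_{1,C}\le H,\tag{12}$$
where $\mathbf g$ is a deterministic vector. Then
$$\mathbb E\big\|\mathbf g+\mathbf R(\mathbf x^\ell-\mathbf W^\ell\mathbf x^0)\big\|_{1,C}\ge\|\mathbf g\|_{1,C}+\pi.$$

*Proof.* By (6), the first $J+1$ root messages have modulus at most $H+2J+1$. There are finitely many such sequences, so property 2 of Lemma III.6 holds for all of them from some layer $h_1=h_1(H)\ge1$ onward. Put
$$K_1=1+(J+1)d^{h_1}+\frac H{1-|\theta|}.$$
Choose $\ell$ so that $h_2=\ell-1-J\ge h_1$ and
$$\tfrac14(1-\theta)(1-b)(d-1)^{h_2-1}\ge H+2K_1+2.\tag{13}$$
Set $\omega=1+\ell d^{2\ell}$ and $T_0=4\ell\omega$.

*Choice of sign.* Run the random walk with transition matrix $\mathbf W$ from a node of $C_{h_2}$. It cannot reach the last layer within $T$ steps. Inside the cone, $(d-1)^{-\text{depth}}$ is a martingale, so the walk reaches the root in that time with probability at most $1/2$. Hence $\langle1_C,\mathbf R1_{C_{h_2}}\rangle\ge|C_{h_2}|/2$. For some sign $\sigma$, the set $P=\{i\in C:\sigma g_i\le0\}$ therefore satisfies
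$$\langle1_P,\mathbf R1_{C_{h_2}}\rangle\ge|C_{h_2}|/4.\tag{14}$$

*A forced process.* Fix a nonzero message $m_0$ that the root sends with probability at least $\tau$. Define a law $\tilde{\mathbb P}$ on the first $\ell$ rounds as follows. The root sends $m_0$ at time zero. At time $t<\ell$, every node in a layer $h$ with
$$\max\{1,t-J'\}\le h\le2\ell-t$$
sends $u_h^{t-h}$, computed by Lemma III.6 from the actual root messages. Property 3 makes this rule adapted. All other messages are drawn from the quantizer as usual.

This space-time region contains every earlier message in the cone that enters its values through (2). By induction, a forced node $i\in C_h$ has value $z_h^{t-h}+\theta^tx_i^0$. By property 1, its prescribed message has probability at least $\tau$ under the original law. At most $\omega$ messages are forced, so
$$\mathbb P\ge\tau^\omega\,\tilde{\mathbb P}\quad\text{as measures on trajectories.}\tag{15}$$

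*The mean of the forced process.* Unforced rounding errors remain centered under $\tilde{\mathbb P}$. Let $U=C_{h_1}\cup\dots\cup C_{\ell-1-J'}$, which contains $C_{h_2}$. Property 2 gives
$$\Big\|\sum_{t<\ell}\tilde{\mathbb E}\boldsymbol\epsilon^t-\sigma(1-b)1_U\Big\|_1\le K_1,\qquad\sum_{t<\ell}\|\tilde{\mathbb E}\boldsymbol\epsilon^t\|_1\le\omega.$$
The three terms of $K_1$ account for the root, the layers before $h_1$, and the terms $\theta^tx_i^0$. By (11), for $s<\ell$,
$$\|\mathbf R\mathbf W^s(\mathbf W-\theta I)-(1-\theta)\mathbf R\|_1\le4\ell/T\le1/\omega.$$
Write $\mathbf Z=\mathbf g+\mathbf R(\mathbf x^\ell-\mathbf W^\ell\mathbf x^0)$. Substituting these estimates in (6) yields
$$\big\|\tilde{\mathbb E}\mathbf Z-\mathbf g-\sigma(1-\theta)(1-b)\mathbf R1_U\big\|_1\le2K_1+1.$$
Together with (12)–(14), this gives $\tilde{\mathbb E}\sum_{i\in P}\sigma Z_i\ge1$.

Under the original law, $\mathbb E\mathbf Z=\mathbf g$. Thus $\mathbb E|Z_i|=|g_i|+2\mathbb E(\sigma Z_i)_+$ for $i\in P$, and $\mathbb E|Z_i|\ge|g_i|$ elsewhere. By (15), the claim holds with $\pi=2\tau^\omega$. ∎

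The middle condition in (12) may fail for some cones. The next lemma shows that such cones soon contain many active nodes.

**Lemma III.8 (Large inputs).** For every $r\ge1$ there is $H(r)$ with the following property. Let $C$ be a cone of depth at least $2r+J$ with root $a$. If $|x_i^0|<\tau$ on $C$ and $\max_{j\le J}|(\mathbf W^j\mathbf x^0)_a|>H(r)$, then almost surely $\max_{j\le J}|x_i^{r+j}|\ge1$ for every $i\in C_r$.

*Proof.* Let $p_s$ be the probability that the walk from $i\in C_r$ first reaches $a$ at time $s$. Then $p_r=b^r$, and
$$\Big|(\mathbf W^{r+j}\mathbf x^0)_i-\sum_{l=0}^jp_{r+j-l}(\mathbf W^l\mathbf x^0)_a\Big|\le\tau,\qquad0\le j\le J.$$
If all $|x_i^{r+j}|<1$, Lemma III.1 gives $|(\mathbf W^{r+j}\mathbf x^0)_i|\le1+2(r+J)$. The system above is triangular, with diagonal $b^r$ and entries at most one. It therefore bounds all $|(\mathbf W^l\mathbf x^0)_a|$ by a constant $H(r)$. ∎

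We now combine the local results. The proof tracks only the random part of the state, so it needs no bound on the initial values.

**Lemma III.9 (Growth of low activity).** There are $\eta_0>0$ and $T_1$ with the following property. Fix $t_*$ and $c_0>0$, and let $n$ be sufficiently large. For any $\mathbf x^0$ and $t_0\le t_*$, if
$$c_0n\le F:=\mathbb E\Phi(\mathbf x^{t_0})\le\eta_0n,$$
then $\mathbb E\Phi(\mathbf x^t)>2F$ for some $t\in(t_0,t_0+T_1]$.

*Proof.* Suppose that $\Phi_t:=\mathbb E\Phi(\mathbf x^t)\le2F$ throughout this window. Define
$$\boldsymbol\xi^t=\mathbf x^t-\mathbf W^{t-t_0}\mathbf x^{t_0},\qquad N_t=\mathbb E\|\mathbf R\boldsymbol\xi^t\|_1.$$
We show that $N_t$ is bounded but can be increased repeatedly by a fixed amount.

*Step 1: an upper bound.* For $n\ge T_1$, (5) gives $\mathbb E\|\boldsymbol\xi^t\|^2\le AF$ with $A=8+8/(1-\beta^2)$. For $\Lambda\ge1$ and real $u,u'$,
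$$|u-u'|\le\frac{(u-u')^2}\Lambda+\Lambda\big(\min\{1,|u|\}+\min\{1,|u'|\}\big).$$
Apply this to two copies of $x_i^t$ that are independent given $\mathbf x^{t_0}$. Jensen's inequality yields
$$N_t\le\mathbb E\|\boldsymbol\xi^t\|_1\le2AF/\Lambda+2\Lambda\Phi_t.\tag{16}$$
In particular, $N_t\le\mathbb E\|\boldsymbol\xi^t\|_1\le A'F$ with $A'=2A+4$.

*Step 2: an increment.* Given $\gamma\in(0,1]$, choose $r$ and then $H\ge H(r)$ such that
$$\frac{2(J+1)}{(d-1)^{r-1}}+\frac{2+A'}H\le\frac\gamma{16}.\tag{17}$$
Take $\ell,T_0,\pi$ from Lemma III.7 and put $\kappa(\gamma)=\pi\gamma/16$. This number does not depend on $T$. Suppose that $T$, $D$ and $\eta_0$ satisfy
$$T\ge\max\{T_0,\,2(\ell+1)A'/\kappa(\gamma)\},\qquad D\ge T+2\ell+2r+J,\qquad\eta_0\le\tau\eta_D/4.\tag{18}$$
We claim that if $t$ is at least $\ell+r+J+1$ rounds before the end of the window, then
$$\Phi_t\ge\gamma F\quad\Longrightarrow\quad\max\{N_{t+\ell},N_{t+\ell+1}\}\ge N_t+\kappa(\gamma)F.\tag{19}$$

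By (7), some $s\in\{t,t+1\}$ has $\mathbb E|S(\mathbf x^s)|\ge\gamma F/2$. This expectation is also at most $2F/\tau\le\eta_Dn/2$. By (8), Lemma III.5 applies to $S(\mathbf x^s)$ except with exponentially small probability. It supplies at least $\gamma F/4-o(1)$ cones in expectation.

Put $\mathbf g=\mathbf R\mathbf W^\ell\boldsymbol\xi^s$, and call a cone good if it satisfies (12) with $\mathbf x^s$ in place of $\mathbf x^0$. The cones are disjoint and avoid $S(\mathbf x^s)$. Hence the expected number violating the first or third condition is at most $(2+A')F/H$. By Lemma III.8, the expected number violating the second is at most
$$(d-1)^{1-r}\sum_{j=0}^J\Phi_{s+r+j}\le2(J+1)(d-1)^{1-r}F.$$
By (17) and $F\ge c_0n$, at least $\gamma F/8$ cones are good in expectation when $n$ is large.

Condition on the past up to time $s$, and note that $\mathbf R\boldsymbol\xi^{s+\ell}=\mathbf g+\mathbf R(\mathbf x^{s+\ell}-\mathbf W^\ell\mathbf x^s)$. Apply Lemma III.7 on each good cone and Jensen's inequality at all other nodes. This gives
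$$N_{s+\ell}\ge\mathbb E\|\mathbf R\mathbf W^\ell\boldsymbol\xi^s\|_1+\frac{\pi\gamma F}8\ge N_t-\frac{2(\ell+1)}TA'F+\frac{\pi\gamma F}8.$$
The second inequality uses Jensen's inequality between times $t$ and $s$, followed by (11). This proves (19).

*Step 3: iteration.* Put $\gamma_2=\kappa(1)^2/(16A)$. Choose $T$, then $D$, then $\eta_0$ to satisfy (18) for both $\gamma=1$ and $\gamma=\gamma_2$.

Applying (19) at $t_0$ with $\gamma=1$ gives a time $t$ with $N_t\ge\kappa(1)F$. At any such time, (16) with $\Lambda=4A/\kappa(1)$ gives $\Phi_t\ge\gamma_2F$. We can therefore apply (19) repeatedly with $\gamma=\gamma_2$. Choose $T_1$ large enough to allow more than $A'/\kappa(\gamma_2)$ repetitions. Then $N_t>A'F$ somewhere in the window, contradicting Step 1. ∎

**Lemma III.10 (Renewal of the noise).** For every $B$ and $\nu>0$, there are $\rho\in(0,\nu]$, $T_2$ and $c_1>0$ with the following property for large $n$. If $\mathbf x^0\in\mathcal X_B$ and $V(\mathbf x^0)\ge\rho n$, then some $t\in\{1,\dots,T_2\}$, depending on $\mathbf x^0$, satisfies
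$$\mathbb P\big(V(\mathbf x^t)\ge\rho n\big)\ge1-e^{-c_1n}.$$

*Proof.* Let $\rho=\min\{\nu,(1-\beta^2)\eta_0/44\}$. Choose $t_1\ge1$ with $(B+1)\beta^{2(t_1-1)}\le\rho/2$, and an integer $N\ge1$ with $2^N(b/4)^{t_1}\rho>1$. Put $T_2=t_1+NT_1$.

By (8), it suffices to find $1\le t\le T_2$ with $\mathbb EV(\mathbf x^t)\ge2\rho n$. Suppose there is none. Shift by an integer so that $|\bar x^0|\le1/2$. Every integer $q$ then satisfies $|q|\le4(q-\bar x^0)^2$. Consequently,
$$\mathbb E\Phi(\mathbf x^t)\le\mathbb E\|\mathbf q^t\|_1\le4\,\mathbb E\|\mathbf x^t-\bar x^01_n\|^2+4\,\mathbb EV(\mathbf x^t).$$
Using (5) and $V(\mathbf x^0)\le n/4$, we obtain for $t_1\le t\le T_2$ and large $n$,
$$\mathbb E\Phi(\mathbf x^t)\le4\Big[(B+1)\beta^{2(t-1)}n+\frac{8\rho n}{1-\beta^2}+1+8\rho T_2+2\rho n\Big]\le\frac{44\rho n}{1-\beta^2}\le\eta_0n.$$
On the other hand, (7) gives $\mathbb E\Phi(\mathbf x^{t_1})\ge(b/4)^{t_1}\rho n$. Applying Lemma III.9 a total of $N$ times produces a time $t\le T_2$ with $\mathbb E\Phi(\mathbf x^t)>n$, which is impossible. ∎

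We can now prove the main result.

**Theorem III.11 (Drift under partial correction).** Let Assumptions II.1 and II.2 hold, and let $\theta\in(-1,0)\cup(w,1)$. For every $B$ and $\nu>0$ there are $c,K,n_0>0$ with the following property. If $n\ge n_0$, $\mathbf x^0\in\mathcal X_B$ and $V(\mathbf x^0)\ge\nu n$, then for all $t\ge1$,
$$\frac cn\min\{t,e^{cn}\}\le\mathbb E(\bar x^t-\bar x^0)^2\le\frac1n\min\{t,e^{Kn}\}.\tag{20}$$
Moreover, $\sup_t|\bar x^t-\bar x^0|\ge e^{cn}$ with probability at least $1-e^{-cn}$.

*Proof.* The upper bound follows from (3), $V\le n/4$ and Lemma III.3.

Since $\mathcal X_B$ is invariant, the strong Markov property lets us apply Lemma III.10 repeatedly. Successive renewal times are at most $T_2$ apart, and each renewal fails with probability at most $e^{-c_1n}$. Hence
$$\mathbb P\Big(\sum_{s<t}V(\mathbf x^s)\ge\frac{\rho nt}{T_2}\Big)\ge1-te^{-c_1n}.\tag{21}$$
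For $t\le e^{c_1n}/2$, (3) and (21) give a mean-square drift of at least $(1-\theta)^2\rho t/(2T_2n)$. The drift is nondecreasing in $t$, so (20) follows.

For the last claim, take $t=\lfloor e^{c_1n/2}\rfloor$ and $Y=e^{c_1n/8}$. Stop the martingale $\bar x^s-\bar x^0$ when its modulus first reaches $Y$. Its increments have modulus at most $2$, so its expected predictable quadratic variation is at most $(Y+2)^2$. By (21) and Markov's inequality, the probability that it has not stopped by time $t$ is at most
$$te^{-c_1n}+\frac{nT_2(Y+2)^2}{(1-\theta)^2\rho t}.$$
This is exponentially small in $n$. ∎

The hypotheses allow all nodes to start in exact agreement at $1/2$. From that point, the mean-square drift with no correction never exceeds $1/4$. By (20), partial correction becomes worse after only $O(n)$ rounds.

**Corollary III.12 (Classification of gains).** Under Assumptions II.1 and II.2, the worst-case drift
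$$\mathcal D_n(\theta)=\sup_{\mathbf x^0\in[0,1]^n}\ \sup_t\ \mathbb E(\bar x^t-\bar x^0)^2$$
is as listed in Table I. For every $|\theta|<1$, the nodes converge almost surely to a common integer with expectation $\bar x^0$.

*Proof.* The convergence statement follows from Lemmas III.1 and III.3. For $\theta=1$, (3) gives zero drift. For $0\le\theta\le w$, Lemma III.2 places the limit in $\{0,1\}$. Its variance is $\bar x^0(1-\bar x^0)$, whose supremum is $1/4$. For $\theta\in\mathcal U$, apply Lemma III.3, and apply Theorem III.11 with $\mathbf x^0=\frac121_n$.

Finally, let $|\theta|\ge1$ with $\theta\ne1$, and suppose that the drift from $\mathbf x^0$ is bounded. By (3) and Lemma III.1, eventually $\mathbf q^t=m1_n$, and $\mathbf x^t\to m1_n$. From then on, $\mathbf x^{t+1}-m1_n=\theta(\mathbf x^t-m1_n)$, which forces $\mathbf x^t=m1_n$. Since
$$\mathbf x^t=\theta^t\mathbf x^0+\sum_{s<t}\theta^{t-1-s}(\mathbf W-\theta I)\mathbf q^s,$$
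this is possible for only countably many $\mathbf x^0$. Every other initial point has unbounded drift. ∎

We conclude by returning to the optimization method. Let $x^\star$ minimize $\bar f$.

**Theorem III.13 (Phase transition for S-NEAR-DGD).** Let Assumptions II.1–II.3 hold, let $0<\alpha\le2/(\mu+L)$, and start all nodes at the same point $x_0$. There are $c,K,n_0>0$, independent of $n$, $k$ and the schedule $t(\cdot)$, such that for all $k\ge1$:

1. If $\theta\in[0,w]\cup\{1\}$, then $\mathbb E\|\bar x_k-x^\star\|^2\le2\|x_0-x^\star\|^2+K$.
2. If $\theta\in(-1,0)\cup(w,1)$ and $n\ge n_0$, then $\mathbb E\|\bar x_k-x^\star\|^2\ge\frac cn\min\{t(k),e^{cn}\}$.

The constants may depend on $\alpha,\Delta,p$ and the parameters of the assumptions.

*Proof.* For a random network vector, write $\operatorname{sp}(\mathbf x)^2=\frac1n\sum_i\mathbb E\|x_i-\bar x\|^2$. Each map $x\mapsto x-\alpha\nabla f_i(x)$ is $(1-\alpha\mu)$-Lipschitz. Comparing $y_{i,k}$ with $\bar x_{k-1}-\alpha\nabla\bar f(\bar x_{k-1})$, and then using (4), gives
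$$\operatorname{sp}(\mathbf y_k)\le\operatorname{sp}(\mathbf x_{k-1})+\alpha(\varsigma+\sigma_g),\qquad\operatorname{sp}(\mathbf x_k)\le\beta\operatorname{sp}(\mathbf y_k)+\frac{2\sqrt p}{\Delta(1-\beta)}.$$
Both quantities are therefore bounded by a constant $K_0$.

For $0\le\theta\le w$, put $r_k^2=\frac1n\sum_i\mathbb E\|x_{i,k}-x^\star\|^2$. Applying Lemma III.2 to each coordinate yields
$$r_k\le(1-\alpha\mu)r_{k-1}+\alpha(\varsigma+\sigma_g)+\sqrt p/(2\Delta).$$
For $\theta=1$ we have $\bar x_k=\bar y_k$. With $r_k^2=\mathbb E\|\bar x_k-x^\star\|^2$, this gives
$$r_k\le(1-\alpha\mu)r_{k-1}+\alpha(LK_0+\sigma_g).$$
These recursions prove the first claim.

For the second, let $\mathbf u\in\mathbb R^n$ collect the first coordinates of the vectors $\Delta y_{i,k}$. Assumption II.3 gives $\mathbb EV(\mathbf u)\ge\nu n$. Since $V\le n/4$, it follows that $\mathbb P(V(\mathbf u)\ge\nu n/2)\ge2\nu$. For $B\ge\Delta^2K_0^2/\nu$, Markov's inequality gives $\mathbb P(\mathbf u\notin\mathcal X_B)\le\nu$.

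With probability at least $\nu$, Theorem III.11 therefore applies to the consensus rounds of iteration $k$. The claim follows from
$$\mathbb E\|\bar x_k-x^\star\|^2\ge\mathbb E\operatorname{Var}\big([\bar x_k]_1\mid\mathbf y_k\big).\qquad∎$$

In particular, the error neighborhood of S-NEAR-DGD$^+$ is bounded uniformly in $n$ under Q.1, Q.2 and Q.3. It is exponentially large in $n$ for every fixed gain strictly between Q.3 and Q.1. This holds for every problem satisfying Assumption II.3, including problems with identical local objectives.

## IV. Conclusion

We have classified all constant gains for error correction in randomly rounded consensus on sparse random regular networks. The safe gains are exactly $[0,w]\cup\{1\}$. For any other gain of modulus below one, the iteration remains unbiased and converges almost surely, but its limit has variance exponential in the network size. Models that assign a fixed variance to the quantizer cannot detect this effect.

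The results are asymptotic in $n$ for fixed degree and gain. The constants produced by the proof are very conservative, and we make no claim about the network size at which the effect first becomes visible. The lower bound also uses tree-like expansion, so the corresponding classification for rings, grids and dense graphs remains open.

## Appendix

We verify Assumptions II.1 and II.2 for a uniformly random simple $d$-regular graph.

Friedman's theorem [14] states that for fixed $d\ge3$ and $\varepsilon>0$, all nontrivial adjacency eigenvalues have modulus at most $2\sqrt{d-1}+\varepsilon$ with probability tending to one. For small $\varepsilon$, this gives Assumption II.1 with $\beta=w+b(2\sqrt{d-1}+\varepsilon)<1$.

Assumption II.2 follows from a standard first-moment calculation in the configuration model. That model produces a simple graph with probability bounded away from zero, and is uniform conditionally on doing so [15].

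Take $\eta(\varepsilon)=2^{-1-2(d+4)/\varepsilon}$. A violating set has some size $s\le n/4$ and spans $s+r$ edges, where $r\ge1$ and $(2s/n)^{r/2}\le2^{-(d+4)s}$. For each $s$, let $r$ be the least integer with these two properties.

Expose the half-edges of a fixed $s$-set one at a time. There are at most $ds$ exposures, and each is paired within the set with conditional probability at most $2s/n$. The probability that some $s$-set spans at least $s+r$ edges is therefore at most
$$\Big(\frac{en}s\Big)^s2^{ds}\Big(\frac{2s}n\Big)^{s+r}\le2^{-s}\Big(\frac{2s}n\Big)^{1/2}.$$
The sum over $s$ is $O(n^{-1/2})$, as required.

## References

[1] C. Iakovidou and E. Wei, "S-NEAR-DGD: A flexible distributed stochastic gradient method for inexact communication," arXiv:2102.00121, 2021.

[2] A. S. Berahas, R. Bollapragada, N. S. Keskar, and E. Wei, "Balancing communication and computation in distributed optimization," *IEEE Trans. Autom. Control*, vol. 64, 2019.

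[3] T. C. Aysal, M. J. Coates, and M. G. Rabbat, "Distributed average consensus with dithered quantization," *IEEE Trans. Signal Process.*, vol. 56, 2008.

[4] P. Frasca, R. Carli, F. Fagnani, and S. Zampieri, "Average consensus on networks with quantized communication," *Int. J. Robust Nonlinear Control*, vol. 19, 2009.

[5] R. Carli, F. Fagnani, P. Frasca, and S. Zampieri, "Gossip consensus algorithms via quantized communication," *Automatica*, vol. 46, 2010.

[6] A. Koloskova, S. U. Stich, and M. Jaggi, "Decentralized stochastic optimization and gossip algorithms with compressed communication," *ICML*, 2019.

[7] Y. Lu and C. De Sa, "Moniqua: Modulo quantized communication in decentralized SGD," *ICML*, 2020.

[8] J. Wu, W. Huang, J. Huang, and T. Zhang, "Error compensated quantized SGD and its applications to large-scale distributed optimization," *ICML*, 2018.

[9] X. X. Zheng, W. Liu, X. Lou, S. Vlaski, and T. Y. Al-Naffouri, "Quantitative error feedback for quantization noise reduction of filtering over graphs," arXiv:2506.01404, 2025.

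[10] R. Pemantle, "The contact process on trees," *Ann. Probab.*, vol. 20, 1992.

[11] S. Lalley and W. Su, "Contact processes on random regular graphs," arXiv:1502.07421, 2015.

[12] D. Ahlberg, S. Griffiths, and S. Janson, "To fixate or not to fixate in two-type annihilating branching random walks," arXiv:2002.09222, 2020.

[13] C. McDiarmid, "On the method of bounded differences," *Surveys in Combinatorics*, 1989.

[14] J. Friedman, "A proof of Alon's second eigenvalue conjecture and related problems," *Mem. Amer. Math. Soc.*, vol. 195, 2008.

[15] B. Bollobás, "A probabilistic proof of an asymptotic formula for the number of labelled regular graphs," *European J. Combin.*, vol. 1, 1980.
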